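# First-Order vs. Second-Order Recurrent Networks: A Proof by Nested Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Goudreau, Giles, Chakradhar and Chen proved that second-order Single Layer Recurrent Neural Networks (SLRNNs) with hard-limiting neurons are strictly more powerful than first-order ones. In their model each verdict has one fixed output vector, read at the step that consumes the last symbol. We give a shorter proof that a first-order SLRNN cannot recognize parity in this model: two level sets of one function are nested, and the two parity classes are not. The standard second-order construction completes the separation, and the need for state-splitting follows as a corollary. We also show that nestedness describes exactly which finite-state recognizers a first-order SLRNN can implement in this model.

## 1 Introduction

The simulation of finite automata by recurrent networks of threshold neurons is a classical subject [1, 9]. Goudreau, Giles, Chakradhar and Chen [6] showed that, without an output layer, the result depends on whether a neuron adds the contributions of state and input or multiplies them. Kremer [7] treats first-order networks with an output layer, and Forcada [5] surveys the area. This note revisits the proof in [6], keeping its model.

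An SLRNN has $M$ inputs and one layer of $N$ neurons. Each symbol $a$ of a finite alphabet $I$ is presented as a vector $\mathbf I_a\in\{0,1\}^M$. The network starts from a fixed state vector, and $\mathbf y(u)\in\{0,1\}^N$ denotes its state vector after the string $u$. Let $g(t)=1$ for $t>0$ and $g(t)=0$ otherwise, applied to vectors coordinatewise. A *first-order* SLRNN has real weight matrices $V,U$ and obeys

$$\mathbf y(ua)=g\big(V\mathbf y(u)+U\mathbf I_a\big).\tag{1}$$

A *second-order* SLRNN has real weights $w_{ijk}$ and obeys

$$y_i(ua)=g\Big(\sum_{j,k}w_{ijk}\,y_j(u)\,(\mathbf I_a)_k\Big).\tag{2}$$

A *finite-state recognizer* is a Mealy machine with a finite state set $S$, a starting state $q_0$, transitions $\delta:S\times I\to S$ and outputs $\lambda:S\times I\to\{0,1\}$. Write $q_u$ for its state after $u$. Its verdict on the nonempty string $ua$ is $\lambda(q_u,a)$, with 1 meaning acceptance.

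An SLRNN *implements* the recognizer if there are $K\le N$ observed neurons and distinct vectors $\mathbf O_0,\mathbf O_1\in\{0,1\}^K$ such that, after every string $ua$, the observed neurons show $\mathbf O_{\lambda(q_u,a)}$. The size of the network, its initial state, and the input and output codes may all be chosen freely.

The main result of [6] is that first-order SLRNNs cannot implement parity, whereas second-order SLRNNs implement every recognizer. Section 2 proves both halves from the definitions.

Our simplification is in the first half, for which we know two earlier arguments. The proof in [6] selects two state vectors, normalizes the polarity of an output neuron, lists the four values it must take, and derives two opposite inequalities on its weights. The textbook argument that exclusive-or is not linearly separable (see [10, 11]) starts from the same four values and adds the four resulting inequalities in pairs. The proof below needs no selected states, no normalization, no table of values, and no addition or cancellation of inequalities.

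The fact it uses instead, that level sets are nested, is old. It underlies the complete monotonicity of threshold functions [11] and the theory of Ferrers relations, or biorders [3, 12]. We apply it directly to sets of input strings. For the second half we claim no new idea. It is the one-hot construction of [6], written with transition matrices as in [4, 13]; the count of $|S|+1$ neurons also appears in [8].

Section 3 recovers the results of [6] on output layers and proves a converse to the nestedness argument. The separation does not depend on that section.

## 2 Implementing Finite-State Recognizers

We treat the two orders in turn.

### 2.1 First-Order SLRNNs

A string over $\{0,1\}$ is *odd* or *even* according to its number of 1s. The parity recognizer accepts the odd strings.

**Theorem 1** ([6]) *No first-order SLRNN implements the parity recognizer.*

**Proof.** Suppose one does, and let $z$ be a neuron at which $\mathbf O_0$ and $\mathbf O_1$ differ. By Equation 1, the strings $u$ for which $z$ fires after $ua$ form the set

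$$F_a=\{u:\ (V\mathbf y(u))_z>-(U\mathbf I_a)_z\}.\tag{3}$$

Only the threshold on the right depends on $a$, so one of $F_0,F_1$ contains the other. But $z$ reports parity, so one of them is the set of odd strings and the other is the set of even strings, a contradiction. ∎

### 2.2 Second-Order SLRNNs

**Theorem 2** ([6]) *Every finite-state recognizer is implemented by a second-order SLRNN.*

**Proof.** Take one neuron for each state and one observed neuron $z$, with unit vectors $\mathbf e_q$ and $\mathbf e_z$. With one-hot inputs, Equation 2 reads $\mathbf y(ua)=g(W_a\mathbf y(u))$, where the matrices $W_a=(w_{ija})_{i,j}$ may be chosen independently. Define their columns by

$$W_a\mathbf e_q=\mathbf e_{\delta(q,a)}+\lambda(q,a)\,\mathbf e_z,\qquad W_a\mathbf e_z=\mathbf 0,\tag{4}$$

and start from $\mathbf e_{q_0}$. Since $g$ fixes binary vectors, induction on the length of $u$ gives $\mathbf y(ua)=\mathbf e_{q_{ua}}+\lambda(q_u,a)\,\mathbf e_z$. So $z$ shows the verdict. ∎

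Theorems 1 and 2 give the strict separation.

As noted in [6], the inclusion also holds neuron by neuron. Given a first-order SLRNN, add an input fixed at 1 and a neuron that starts at 1. Put $w_{i,j,M+1}=V_{ij}$, $w_{i,N+1,k}=U_{ik}$ and $w_{N+1,N+1,M+1}=1$, with all other weights zero. The new neuron stays at 1, and on the old neurons Equation 2 becomes Equation 1.

## 3 Output Layers and State-Splitting

An *augmented* first-order SLRNN passes each newly computed state vector through feedforward layers, which produce the verdict. Such a network can recognize parity, but it must *split* a state of the two-state machine, that is, represent it by more than one vector. Because Theorem 1 allows any output code, this needs no second argument about weights.

**Theorem 3** ([6]) *An augmented first-order SLRNN that recognizes parity uses at least three state vectors.*

**Proof.** Suppose it uses at most two. The state vector determines the verdict, and both verdicts occur, so each verdict has exactly one state vector. Delete the feedforward layers and take these vectors as $\mathbf O_0$ and $\mathbf O_1$, with $K=N$. This contradicts Theorem 1. ∎

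In the constructions below, $(x_a)_{a\in I}$ is the one-hot code of the symbol being read, and a prime marks the new value of a neuron.

Three state vectors suffice, by what is in essence the example of [6] in another encoding. Start from $(y_1,y_2)=(0,0)$, write $p=y_1-y_2$, and set

$$y_1'=g(p+x_1),\qquad y_2'=g(p-x_0).\tag{5}$$

If $p$ is the parity so far, these are the OR and the AND of $p$ with the new symbol. Their difference is therefore the new parity, and the feedforward neuron $g(y_1'-y_2')$ reports it. The vector $(0,1)$ never occurs.

For an arbitrary recognizer we recall Minsky's construction [9]. Take a neuron for each pair $(q,a)\in S\times I$, labelled by the state $\delta(q,a)$. Add a starting neuron labelled $q_0$, whose incoming weights are zero. Initially only the starting neuron is on. Let $p_q$ be the sum of the values of the neurons labelled $q$, and set

$$y_{(q,a)}'=g\Big(p_q-\sum_{b\ne a}x_b\Big).\tag{6}$$

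If exactly one neuron is on and its label is $q$, then after reading $a$ only $(q,a)$ is on. By induction, exactly one neuron is on at all times, and its label is the state of the recognizer. The feedforward neuron $g\big(\sum_{q,a}\lambda(q,a)\,y'_{(q,a)}\big)$ gives the verdict. Hence augmented first-order SLRNNs realize every recognizer.

Nestedness tells us exactly when the output layer can be dispensed with. For a recognizer and a symbol $a$, let $L_a=\{u: ua\text{ is accepted}\}$.

**Theorem 4** *A finite-state recognizer is implemented by a first-order SLRNN, in the sense of Section 1 (no output layer, no delay, one output vector per verdict), if and only if the sets $L_a$, $a\in I$, are linearly ordered by inclusion.*

**Proof.** Given an implementation, choose $z$ as in Theorem 1. The sets $F_a$ of Equation 3 form a chain. Either $L_a=F_a$ for every $a$, or $L_a$ is the complement of $F_a$ for every $a$. So the $L_a$ form a chain.

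Conversely, suppose that the $L_a$ form a chain, and discard the unreachable states. Then the sets $S_a=\{q:\lambda(q,a)=1\}=\{q_u:u\in L_a\}$ also form a chain. We can therefore number the states $1,\dots,n$ so that $S_a=\{1,\dots,|S_a|\}$ for every $a$. To the recurrent layer of Equation 6 add one unlabelled neuron $z$, with

$$y_z'=g\Big(\sum_{a\in I}(|S_a|+1)\,x_a-\sum_{q=1}^n q\,p_q\Big).\tag{7}$$

In state $q$ on symbol $a$, it fires exactly when $q\le|S_a|$, that is, when $\lambda(q,a)=1$. Take $z$ as the only observed neuron. ∎

This proof combines Minsky's layer with the usual numerical representation of a finite Ferrers relation [3]. We have not found the statement of Theorem 4 in the literature. Ameloot and Van den Bussche [2] study the related question of implementation without delay for networks with positive weights.

## 4 Conclusion

In the model of [6], the last symbol can only move the threshold of a first-order neuron, whereas in a second-order network it can select a whole transition matrix. The first fact rules out parity in four sentences, and the second yields every recognizer.

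The gain in simplicity is modest, since the original proof was already short, and the underlying obstruction is still exclusive-or. By Theorem 4, no other counterexample avoids it. Every recognizer beyond the reach of first-order SLRNNs has incomparable sets $L_a$ and $L_b$, and hence strings $u,v$ such that $ua$ and $vb$ are accepted while $ub$ and $va$ are rejected.

## References

[1] N. Alon, A. Dewdney, and T. Ott, "Efficient simulation of finite automata by neural nets," *Journal of the ACM*, vol. 38, no. 2, pp. 495–514, 1991.

[2] T. Ameloot and J. Van den Bussche, "Positive neural networks in discrete time implement monotone-regular behaviors," arXiv:1502.06094, 2015.

[3] J.-P. Doignon, A. Ducamp, and J.-C. Falmagne, "On realizable biorders and the biorder dimension of a relation," *Journal of Mathematical Psychology*, vol. 28, pp. 73–109, 1984.

[4] M. R. Ebrahimi and R. Memisevic, "Revisiting bi-linear state transitions in recurrent neural networks," arXiv:2505.21749, 2025.

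[5] M. L. Forcada, *Neural Networks: Automata and Formal Models of Computation*. Online text, Universitat d'Alacant, 2002.

[6] M. W. Goudreau, C. L. Giles, S. T. Chakradhar, and D. Chen, "First-order versus second-order single-layer recurrent neural networks," *IEEE Transactions on Neural Networks*, vol. 5, no. 3, pp. 511–513, 1994.

[7] S. C. Kremer, "On the computational power of Elman-style recurrent networks," *IEEE Transactions on Neural Networks*, vol. 6, no. 4, pp. 1000–1004, 1995.

[8] A. Mali, A. Ororbia, D. Kifer, and C. L. Giles, "On the computational complexity and formal hierarchy of second order recurrent neural networks," arXiv:2309.14691, 2023.

[9] M. Minsky, *Computation: Finite and Infinite Machines*, ch. 3. Englewood Cliffs, NJ: Prentice-Hall, 1967.

[10] M. Minsky and S. Papert, *Perceptrons*. Cambridge, MA: MIT Press, 1969.

[11] S. Muroga, *Threshold Logic and Its Applications*. New York, NY: Wiley, 1971.

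[12] J. Riguet, "Les relations de Ferrers," *Comptes Rendus de l'Académie des Sciences*, vol. 232, pp. 1729–1730, 1951.

[13] Q. Wang, K. Zhang, X. Liu, and C. L. Giles, "Connecting first and second order recurrent networks with deterministic finite automata," arXiv:1911.04644, 2019.
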